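# Matching Every Multi-support Screening Bound in Almost Polynomial Time for Sparsity Constrained Convex Quadratic Programming

Claude

*Autonomous unpublished manuscript*

**Abstract**

Screening rules and branch-and-cut solvers for Sparsity-constrained (strongly) Convex Quadratic Programming (SCQP) discard supports using dual solutions of the perspective relaxation. Their strength depends on where the relaxation is evaluated, and these points are chosen heuristically. This paper shows that the best possible choice can be matched on every instance. We give a deterministic Diversify-or-Refine (DoR) method that computes a valid lower bound within relative error $\varepsilon$ of the best bound obtainable from any $T$ relaxed supports. The same holds against any branch-and-cut tree with $T$ leaves and arbitrary disjunctions. For standardized data, a fixed ridge parameter and fixed $\varepsilon$, the running time is $d^{O(1)}T^{O((\log\log T)^5)}$ in dimension $d$, with no assumption on correlations or sparsity. We also prove that, in this setting, $T$ supports improve the root bound by a relative amount of at most $O(\log(2T)/k)$ at sparsity level $k$. Finally, we show that the exponent of the running time must grow polynomially as the ridge parameter or the tolerance tends to zero, unless NP has subexponential algorithms.

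## 1 Introduction & Preliminary

We consider the SCQP

$$v^*:=\min_{\beta\in\mathbb R^d}\ \mathcal L(\beta)+\gamma\|\beta\|^2\quad\text{s.t.}\quad\|\beta\|_0\le k,\tag{1}$$

where $\mathcal L(\beta)=\frac12\beta^\top Q\beta+q^\top\beta$, $Q\succeq0$, $\gamma>0$ and $1\le k\le d$. We exclude the trivial case $q=0$, so $v^*<0$. Let $Z^k$ be the set of binary vectors with at most $k$ ones, and let $Z^k_{\rm relax}$ be its convex hull. The perspective relaxation is

$$v_{\rm relax}:=\min_{\beta\in\mathbb R^d,\ z\in Z^k_{\rm relax}}\ \mathcal L(\beta)+\gamma\sum_{i=1}^d\beta_i^2/z_i.\tag{2}$$

Our bounds depend on the data only through

$$\kappa:=1+\max_iQ_{ii}/(2\gamma).$$

For sparse ridge regression with loss $\frac1n\|Y-X\beta\|^2$ and columns of squared norm $n$, we have $\kappa=1+1/\gamma$, however correlated the columns are. Form (1) omits the constant $\|Y\|^2/n$, so a relative error $\varepsilon$ in our bounds is an absolute error of at most $\varepsilon\|Y\|^2/n$.

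Atamtürk and Gómez (2020) use one dual solution of (2) to fix single variables. The Screening-based Cut Generation (SCG) rule of Tan and Wang (2026) extends this to support patterns and to several dual solutions. To recall it, write $\mathcal L_{\bar\beta}$ for the tangent plane of $\mathcal L$ at $\bar\beta$. Given a *relaxed support* $\bar z\in Z^k_{\rm relax}$, let $\bar\beta$ solve (2) with $z=\bar z$. The SCG rule bounds the value of each $z\in Z^k$ from below by

$$\ell_{\bar z}(z):=\min_{\operatorname{supp}\beta\subseteq\operatorname{supp}z}\big\{\mathcal L_{\bar\beta}(\beta)+\gamma\|\beta\|^2\big\}=\mathcal L_{\bar\beta}(0)-\frac1{4\gamma}\sum_iz_i\,\big(\nabla_i\mathcal L(\bar\beta)\big)^2.\tag{3}$$

A support is discarded when this bound exceeds an incumbent value $v_{\rm ub}$. The multi-support version uses $T$ relaxed supports, picked by a diversity heuristic. The following benchmark dominates every choice of these supports.

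**Definition 1** ($T$-tangent bound)**.** *For an integer $T\ge1$, let*

$$v_T:=\sup_{\bar\beta^1,\dots,\bar\beta^T}\ \min_{\|\beta\|_0\le k}\Big\{\max_{t\le T}\mathcal L_{\bar\beta^t}(\beta)+\gamma\|\beta\|^2\Big\}.$$

**Proposition 1.** *We have $v_{\rm relax}\le v_T\le v^*$. Moreover:*

1. *For any $T$ relaxed supports, $\min_{z\in Z^k}\max_t\ell_{\bar z^t}(z)\le v_T$.*
2. *Suppose $T$ closed convex subsets of $\mathbb R^d\times Z^k_{\rm relax}$ cover all pairs $(\beta,z)$ with $z\in Z^k$ and $\operatorname{supp}\beta\subseteq\operatorname{supp}z$. Then the smallest value of (2) over these sets is at most $v_T$.*

The proof is in Appendix A.1. Part 1 covers everything that can be deduced about supports from the $T$ functions (3), including screening cuts of every length. Part 2 covers every Branch-and-Bound (BnB) tree for (2) with $T$ leaves. The tree may use arbitrary disjunctions on both $z$ and $\beta$, together with any cuts in these variables that are valid for the feasible points of a node.

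We briefly review what is known about competing with such benchmarks. If the tree branches only on single binaries, the search of Ehrenfeucht and Haussler (1989) and Beame and Pitassi (1996) matches it in time $d^{O(\log T)}$. For general binary programs, this is essentially optimal under the Exponential Time Hypothesis when a tree must be output (de Rezende, 2021; Gläser and Pfetsch, 2024). Finding short cutting-plane proofs is NP-hard (Göös et al., 2020).

For arbitrary disjunctions or multiple supports, we know of no previous guarantee for SCQP that improves substantially on enumerating $\binom dk$ supports. Outer approximation (Bertsimas and Van Parys, 2020) solves an integer program in every iteration, and worst-case oracle bounds are exponential in the number of binaries (Basu et al., 2023). Stronger relaxations that convexify $Q$ jointly with the indicators (Atamtürk and Gómez, 2025; Hou et al., 2026) are a separate direction and are not covered by $v_T$.

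Tan and Wang ask how screening strength trades off against computational cost for a given relaxation, and what the limits of that strength are. We study the following form of their question:

*How much can the best $T$ supports prove, and can the same bound be reached without knowing them, in time close to polynomial in $T$?*

### 1.1 Main Contributions & Paper Organization

1. *Section 2 establishes a limit on every instance.* Theorem 1 shows that $v_T-v_{\rm relax}\le225\kappa\ln(2T)\,|v_{\rm relax}|/k$. Thus a relative improvement of $\varepsilon$ over the root bound always requires $\frac12e^{\varepsilon k/(225\kappa)}$ supports or leaves.

2. *Section 3 develops the DoR method, which is our main result.* Theorem 2 computes $\hat v$ with $(1+\varepsilon)v_T\le\hat v\le v^*$. For fixed $\kappa$ and $\varepsilon$, the time is $d^{O(1)}T^{O((\log\log T)^5)}$, and no integer programming oracle is used. The certificate is the run of the method, which need not identify the $T$ supports. Corollary 1 transfers both theorems to screening cuts.

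3. *Section 4 shows that the dependence on the parameters is needed.* The exponent must be polynomially large in both $\kappa$ and $1/\varepsilon$. Moreover, $v^*$ itself is NP-hard to approximate already for $\kappa=4$.

These are complexity results. The constants are large, and we report no experiments.

The proofs borrow several tools: the Gram–Schmidt walk (Bansal et al., 2019), color coding (Alon et al., 1995), the energy-increment argument (Frieze and Kannan, 1999), top-down rounding on a tree (Garg et al., 2000), and the Gaussian transport inequality (Talagrand, 1996).

### 1.2 Notation

Norms are Euclidean, and $[\![n]\!]=\{1,\dots,n\}$. Running times count real arithmetic operations, including square roots. Fix $F$ with $F^\top F=Q/(2\gamma)$ and columns $f_i$, so that $1+\|f_i\|^2\le\kappa$. Let $b=-q/(2\gamma)$, and define

$$s(\beta):=2\langle b,\beta\rangle-\|\beta\|^2,\qquad\Gamma(a,x):=2\langle a,x\rangle-\|a\|^2=\|x\|^2-\|x-a\|^2.$$

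Dividing objective values by $-\gamma$ turns the objective of (1) and its tangent model into

$$\varphi(\beta):=s(\beta)-\|F\beta\|^2,\qquad\varphi_\alpha(\beta):=s(\beta)-\Gamma(\alpha,F\beta)=\varphi(\beta)+\|F\beta-\alpha\|^2,$$

where $\alpha=F\bar\beta$. We write $\Phi^*,\Phi_{\rm relax},\Phi_T$ for $v^*,v_{\rm relax},v_T$ divided by $-\gamma$. Thus

$$\Phi_T=\inf_{\alpha_1,\dots,\alpha_T}\ \max_{\|\beta\|_0\le k}\ \min_t\varphi_{\alpha_t}(\beta).$$

The $\alpha_t$ may be arbitrary here, since projecting them onto the range of $F$ can only decrease $\varphi_{\alpha_t}$.

A random vector $Y$ is *$\sigma^2$-subgaussian* if $\mathbb Ee^{\langle a,Y\rangle}\le e^{\sigma^2\|a\|^2/2}$ for all $a$. In that case $\mathbb E\exp(\langle e,Y\rangle^2/(4\sigma^2))\le\sqrt2$ for every unit vector $e$. By Jensen's inequality, any unit vectors $e_1,\dots,e_T$ satisfy

$$\mathbb E\max_t\langle e_t,Y\rangle^2\le4\sigma^2\ln(2T).\tag{4}$$

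## 2 Limit of Multi-support Screening

Both main theorems use one observation: $T$ tangent planes detect a rounding error in only $T$ directions.

**Lemma 1.** *Given $\alpha_1,\dots,\alpha_T$ and $m$, there are unit vectors $e_1,\dots,e_T$ such that, for every $\beta$,*

$$\min_t\varphi_{\alpha_t}(\beta)\ge\varphi_m(\beta)-\max_t\langle e_t,F\beta-m\rangle^2.$$

*Proof.* Write $\alpha_t=m+\lambda_te_t$ with $\|e_t\|=1$. Then

$$\varphi_{\alpha_t}(\beta)-\varphi_m(\beta)=\lambda_t^2-2\lambda_t\langle e_t,F\beta-m\rangle\ge-\langle e_t,F\beta-m\rangle^2.\qquad\square$$

Earlier roundings of (2) aim at a good true objective value (Pilanci et al., 2015; Xie and Deng, 2020; Yi and Li, 2026). By Lemma 1, we only need an error that is small in $T$ directions. We use the following result.

**Proposition 2** (Restatement from Bansal et al. (2019))**.** *For vectors $a_i$ of norm at most one and numbers $z_i\in[0,1]$, there is a random binary vector $\tilde z$ such that $2\sum_i(\tilde z_i-z_i)a_i$ is $40$-subgaussian.*

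**Theorem 1.** *For every instance of (1) and every $T\ge1$,*

$$v_T-v_{\rm relax}\le\frac{225\,\kappa\ln(2T)}{k}\,|v_{\rm relax}|.$$

*Proof.* Let $(\beta,z)$ solve (2), and put $m=F\beta$. If $\|\beta\|_0\le k$, the relaxation is exact and there is nothing to prove. Otherwise, optimality in $z$ gives $M>0$ such that

$$z_i=\min\{1,|\beta_i|/M\},\qquad\sum_iz_i=k.$$

Optimality in $\beta$ gives $b_i-\langle f_i,m\rangle=\beta_i/z_i$ whenever $z_i>0$. Hence

$$\Phi_{\rm relax}=\|m\|^2+\sum_i\beta_i^2/z_i\ge kM^2.\tag{5}$$

Let $I=\{i:0<z_i<1\}$. Apply Proposition 2 to the vectors

$$a_i=\big(\operatorname{sign}(\beta_i)f_i/\sqrt\kappa,\ 1\big)/\sqrt2,\qquad i\in I,$$

and keep $\tilde z_i=z_i$ outside $I$. The integer $\xi=\sum_i\tilde z_i-k$ is $20$-subgaussian, so $\mathbb E\xi^2\le20$. The vector

$$y=M\sum_{i\in I}(\tilde z_i-z_i)\operatorname{sign}(\beta_i)f_i$$

is $20\kappa M^2$-subgaussian.

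If $\xi>0$, deselect $\xi$ of the selected indices in $I$. Set $\tilde\beta_i=\beta_i/z_i$ on the indices that remain selected, and $\tilde\beta_i=0$ elsewhere. Then $\tilde\beta$ is $k$-sparse, and

$$\|F\tilde\beta-m-y\|\le|\xi|M\sqrt\kappa.$$

Each selected index contributes $(\beta_i/z_i)^2$ to $\varphi_m(\tilde\beta)-\|m\|^2$, and this contribution equals $M^2$ on $I$. Therefore $\varphi_m(\tilde\beta)\ge\Phi_{\rm relax}-M^2|\xi|$. For any $\alpha_1,\dots,\alpha_T$, Lemma 1 and (4) give

$$\mathbb E\min_t\varphi_{\alpha_t}(\tilde\beta)\ge\Phi_{\rm relax}-M^2\big(\sqrt{20}+160\kappa\ln(2T)+40\kappa\big)\ge\Phi_{\rm relax}-225\kappa M^2\ln(2T).$$

Some outcome attains at least this expectation. Now apply (5). $\square$

## 3 DoR Method

**Theorem 2.** *There is a deterministic algorithm that, given an instance of (1), an integer $T\ge1$ and $\varepsilon\in(0,1]$, computes $\hat v$ with*

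$$(1+\varepsilon)v_T\le\hat v\le v^*.$$

*Its running time is*

$$d^{O(1)}\,(2T)^{O\left((\kappa/\varepsilon)^4\lambda^5\right)},\qquad\lambda:=\ln\big(e+\kappa\ln(2T)/\varepsilon\big),$$

*where the implied constants are absolute.*

The method groups the $k$ selected features along a binary tree and keeps a table of approximations to their partial sums. Dynamic programming searches this table for promising supports whose approximation errors differ from those found earlier. If the search finds many such supports, recombining them yields a sparse vector that survives any $T$ given tangent planes. If the search stalls, the recorded errors improve the table's approximation of any truly good support. That can happen only a bounded number of times.

### 3.1 Reduction to Templates

It suffices to solve the following decision problem for a level $\theta>0$:

$$\text{return a true statement among }\quad\Phi^*\le(1+\varepsilon)\theta\quad\text{and}\quad\Phi_T>\theta.\tag{6}$$

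After scaling $b$ by $\theta^{-1/2}$, we may assume $\theta=1$. The case $k=1$ is solved by enumeration.

Suppose $k\ge900\kappa\ln(2T)/\varepsilon$. Solve the convex program (2) approximately to obtain $\Phi'$ with $\Phi_{\rm relax}\le\Phi'\le(1+\varepsilon/4)\Phi_{\rm relax}$. If $\Phi'\le1+\varepsilon$, the first statement of (6) holds. Otherwise, Theorem 1 gives

$$\Phi_T\ge\frac{(1-\varepsilon/4)(1+\varepsilon)}{1+\varepsilon/4}>1.$$

We may therefore adopt the following assumption.

**Assumption 1.** *The level is $\theta=1$, and $2\le k<900\kappa\ln(2T)/\varepsilon$.*

Fix a binary tree with leaves $1,\dots,k$, root $o$ and height $h=\lceil\log_2k\rceil$, in which every internal node $u$ has two children $u',u''$. Sums over $u$ always range over the $k-1$ internal nodes. Put $W:=25\kappa h$.

**Definition 2** (Template)**.** *A template consists of a partition of $[\![d]\!]$ into nonempty sets $I_1,\dots,I_k$, real coefficients $\omega_1,\dots,\omega_k$, and budgets $\rho_u>0$ with $\sum_u\rho_u\le W$.*

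*A selection picks one $i_j\in I_j$ for each leaf $j$. It defines the $k$-sparse vector $\beta$ with $\beta_{i_j}=\omega_j$, the leaf vectors $x_j=\omega_jf_{i_j}$, and the partial sums $x_u=x_{u'}+x_{u''}$. In particular, $x_o=F\beta$.*

*The template is good if some selection satisfies*

$$\varphi(\beta)\ge1+\tfrac34\varepsilon,\qquad\sum_u\|x_u\|^2\le4\kappa h,\qquad3\sum_{\substack{w\in\{u,u',u''\}\\w\text{ internal}}}\|x_w\|^2\le\rho_u\ \text{ for all }u.\tag{7}$$

**Claim 1.** *In time $(k\kappa/\varepsilon)^{O(k)}d^{O(1)}$, one can construct a list of templates that contains a good one whenever $\Phi^*>1+\varepsilon$.*

The proof is in Appendix A.2.

### 3.2 DoR Design

Fix a template and set

$$\eta:=\frac{\varepsilon}{520W},\qquad B:=(2T)^{\lceil1/\eta\rceil},\qquad R:=\Big\lceil\frac{400W}{\varepsilon\eta^2}\Big\rceil,$$

$$P:=k(2B)^{hR},\qquad\Lambda:=\Big\lceil\frac{64k^3PB}{\eta^2}\Big\rceil.$$

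The method runs for at most $R$ rounds. In round $\tau$, a *label* is a word of length $\tau-1$ over the alphabet $[\![2B]\!]$. An *address* is an internal node together with a label for each node on the path from the root to it, both ends included. There are at most $P$ addresses in any round. Each address $A$ has a *center* $c(A)$, which is a vector that stays fixed during the round. In round 1, all centers are zero.

**Definition 3** (Candidate)**.** *A candidate is a selection together with a label for every internal node. It determines an address $A_u$ at each internal node. Put $c_u=c(A_u)$ at internal nodes and $c_j=x_j$ at leaves. The residual at any node $w$ is $r_w:=x_w-c_w$. The defect at an internal node $u$ is*

$$D_u:=c_{u'}+c_{u''}-c_u=r_u-r_{u'}-r_{u''}.\tag{8}$$

*The candidate is admissible if $\|D_u\|^2\le\rho_u$ for every $u$.*

Within a round, candidates are accepted one at a time, with repetitions allowed. Each address $A$ at a node $u$ stores two objects:

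- the mean $a(A)$ of $r_u$ over the accepted candidates with $A_u=A$, which is zero if there are none;
- an open *block* $\mathcal B(A)$, which is a list of fewer than $B$ earlier defects.

A candidate *collides* at $u$ if $\langle D_u,D\rangle>\eta\rho_u$ for some $D\in\mathcal B(A_u)$. Let $\chi_u\in\{0,1\}$ indicate this event. The candidate's score is

$$J:=\varphi_{c_o}(\beta)-31\sum_u\Big[\Gamma\big(a(A_u),r_u\big)+\rho_u\chi_u\Big].\tag{9}$$

**Algorithm 1: DoR (one template)**

For $\tau=1,\dots,R$, do the following.

1. Reset all means to zero and all blocks to empty.
2. **Diversify.** Repeat the following steps.
   - Find an admissible candidate maximizing $J$. If none exists, or if $J<1+\varepsilon/2$, the round *stalls*; go to Step 3.
   - Accept the candidate. For every $u$, update $a(A_u)$, and append $D_u$ to $\mathcal B(A_u)$ if $\chi_u=0$.
   - Close every block that now has $B$ vectors, and replace it by an empty block.
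   - If $\Lambda$ candidates have been accepted in this round, return SURVIVOR.
3. **Refine.** For each address $A$, form a list $\mathcal E(A)$ of corrections consisting of:
   - the vectors $0$ and $a(A)$;
   - the vectors $\eta D/3$ for $D\in\mathcal B(A)$;
   - the vectors $-\eta D/3$ for $D$ in the open block of the parent address, if there is one.

   Pad this list with zeros to length $2B$. For an address $A^+$ of the next round, let $A$ be obtained by deleting the last letter of every label. If the label of its own node ends in the letter $l$, set $c(A^+)=c(A)+\mathcal E(A)_l$.

If all $R$ rounds stall, return REJECT.

**Claim 2.** *Algorithm 1 can be implemented in time $(d\Lambda)^{O(1)}$.*

The proof is a dynamic program over addresses and is given in Appendix A.3.

### 3.3 Progress by Refinement

**Proposition 3.** *On a good template, Algorithm 1 returns SURVIVOR.*

*Proof.* Suppose all $R$ rounds stall, and fix a selection satisfying (7). We label it inductively. At the end of each round, extend the label of $u$ by the letter of a correction attaining

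$$G_u:=\max_{p\in\mathcal E(A_u)}\Gamma(p,r_u)\ge0.$$

This decreases $\|r_u\|^2$ by exactly $G_u$. Hence $\|r_u\|\le\|x_u\|$ throughout. Residuals vanish at leaves, so (7) and (8) show that this candidate is admissible in every round.

Consider the moment at which a round stalls. Our candidate has $J<1+\varepsilon/2$, whereas $\varphi_{c_o}(\beta)\ge\varphi(\beta)\ge1+3\varepsilon/4$. Therefore

$$\sum_u\Big[\Gamma\big(a(A_u),r_u\big)+\rho_u\chi_u\Big]>\frac{\varepsilon}{124}.\tag{10}$$

The first term at $u$ is at most $G_u$.

If $\chi_u=1$, some $D\in\mathcal B(A_u)$ satisfies $\|D\|^2\le\rho_u$ and

$$\langle r_u-r_{u'}-r_{u''},D\rangle>\eta\rho_u.$$

Thus one of $\langle r_u,D\rangle$, $\langle r_{u'},-D\rangle$ and $\langle r_{u''},-D\rangle$ exceeds $\eta\rho_u/3$. The corresponding node $w$ is internal, since its residual is nonzero. The correction $\pm\eta D/3$ with the matching sign belongs to $\mathcal E(A_w)$, so

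$$G_w\ge\tfrac29\eta^2\rho_u-\tfrac19\eta^2\rho_u=\tfrac19\eta^2\rho_u.$$

Each node is charged in this way at most twice, once by itself and once by its parent. The left side of (10) is consequently at most

$$\Big(1+\frac{18}{\eta^2}\Big)\sum_uG_u\le\frac{19}{\eta^2}\sum_uG_u.$$

It follows that every round decreases $\sum_u\|r_u\|^2$ by more than $\varepsilon\eta^2/2356$. Over $R$ rounds, the decrease exceeds $400W/2356>4\kappa h$. This contradicts the initial bound in (7). $\square$

### 3.4 Survival by Diversity

The defects in a closed block need not be short. The next lemma shows that they are nevertheless close to a difference of two Gaussian vectors of small variance, which makes them hard to detect in $T$ directions.

**Lemma 2.** *Let $D^1,\dots,D^B$ satisfy $\|D^i\|^2\le\rho$ and $\langle D^i,D^j\rangle\le\eta\rho$ for $i\ne j$, where $\rho>0$. Put $\sigma^2=\rho/\ln B$. A uniformly chosen member $D$ of this list can be coupled with standard Gaussian vectors $g,g'$ so that*

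$$\mathbb E\|D+\sigma g-\sigma g'\|^2\le4\eta\rho.$$

*Proof.* Take $g$ independent of $D$. Let $\nu$ be the law of $D+\sigma g$, and let $\nu_0=N(0,\sigma^2I)$. If $D'$ is an independent copy of $D$, Gaussian integration gives

$$\int\Big(\frac{d\nu}{d\nu_0}\Big)^2d\nu_0=\mathbb E\,e^{\langle D,D'\rangle/\sigma^2}\le B^\eta+\frac1B\cdot B\le B^{2\eta}.$$

The last step uses $B^\eta\ge2$. By Jensen's inequality, $\mathrm{KL}(\nu\|\nu_0)\le2\eta\ln B$.

Talagrand's inequality states that $\nu$ and $\nu_0$ have a coupling whose mean squared distance is at most $2\sigma^2\,\mathrm{KL}(\nu\|\nu_0)$. This is at most $4\eta\rho$. Draw $\sigma g'$ from this coupling, conditionally on $D+\sigma g$. $\square$

**Proposition 4.** *If Algorithm 1 returns SURVIVOR on any template, then $\Phi_T\ge1+\varepsilon/4$.*

*Proof.* Fix arbitrary $\alpha_1,\dots,\alpha_T$. Write $\operatorname{avg}$ for the average over the $\Lambda$ candidates accepted in the last round. The quantities $J$ and $\chi_u$ refer to the time of acceptance.

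The *class* of an address consists of the accepted candidates having that address. For an accepted candidate, let $\bar r_u$ and $m_u=c_u+\bar r_u$ be the means of $r_u$ and $x_u$ over the class of $A_u$. At leaves, put $\bar r_j=0$ and $m_j=x_j$. Define

$$H:=\operatorname{avg}\sum_u\big(\|\bar r_u\|^2+\rho_u\chi_u\big).$$

**Step 1: The accepted scores.** By (8), each residual is a sum of fewer than $k$ defects. Admissibility therefore gives $\|r_u\|^2\le kW$.

Let $r^1,\dots,r^n$ be the residuals of one class, in order of acceptance, with mean $\bar r$. Let $a^i$ be the mean of the first $i-1$ of them, with $a^1=0$. The running-variance identity reads

$$\sum_i\|r^i-\bar r\|^2=\sum_i\Big(1-\frac1i\Big)\|r^i-a^i\|^2.$$

It yields

$$\sum_i\Gamma(a^i,r^i)=n\|\bar r\|^2-\sum_i\frac{\|r^i-a^i\|^2}{i}\ge n\|\bar r\|^2-8kW\sqrt n.$$

There are at most $P$ classes, and their sizes sum to at most $k\Lambda$. By Cauchy–Schwarz, the total loss divided by $\Lambda$ is at most $8kW\sqrt{kP/\Lambda}\le\eta W$. Averaging the inequalities $J\ge1+\varepsilon/2$ now gives

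$$\operatorname{avg}\varphi_{c_o}(\beta)-31H\ge1+\varepsilon/2-31\eta W.\tag{11}$$

**Step 2: Recombination.** Draw a uniformly random accepted candidate and keep only its root address. Then process the internal nodes in a fixed order, with parents before children.

At node $u$, draw a fresh uniformly random *donor* from the class of the current address of $u$. Each internal child inherits its address from this donor. Each leaf child inherits its index $i_j$ from this donor. The result is a random selection, and hence a $k$-sparse vector $\tilde\beta$.

By induction down the tree, each donor is marginally uniform among all accepted candidates. Since $s$ is additive over the leaves,

$$\mathbb E\,s(\tilde\beta)=\operatorname{avg}s(\beta).$$

Evaluate the following vector at the donor of $u$:

$$\Delta_u:=m_{u'}+m_{u''}-m_u=D_u+\bar r_{u'}+\bar r_{u''}-\bar r_u.$$

The classes of an internal child refine those of its parent. Hence $m_{u'}+m_{u''}$ and $x_u$ have the same mean over each class at $u$. This shows that $\Delta_u$ has mean zero given all earlier choices. The increments also telescope:

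$$F\tilde\beta-m_o=\sum_u\Delta_u.$$

In particular, $F\tilde\beta$ has mean $m_o$ given the root address. Since $\Gamma$ is affine in its second argument,

$$\mathbb E\,\varphi_{m_o}(\tilde\beta)=\operatorname{avg}\big(s(\beta)-\|m_o\|^2\big)=\operatorname{avg}\big(\varphi_{c_o}(\beta)-\|\bar r_o\|^2\big)\ge\operatorname{avg}\varphi_{c_o}(\beta)-H.\tag{12}$$

**Step 3: The recombination error.** Let $\hat D_u=D_u$ if the donor's defect was appended to a block that was eventually closed, and let $\hat D_u=0$ otherwise. A defect outside the closed blocks either collided or remains in an open block. The second event has probability at most $PB/\Lambda\le\eta$. Thus

$$\mathbb E\|D_u-\hat D_u\|^2\le\rho_u\big(\operatorname{avg}\chi_u+\eta\big).$$

Given the earlier choices, the law of $\hat D_u$ is a mixture of uniform distributions on closed blocks and a point mass at zero. Every closed block satisfies the hypothesis of Lemma 2.

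Put $\sigma_u^2=\rho_u/\ln B$. Along with the donor, draw $g_u,g_u'$ from the coupling of Lemma 2, taking $g_u=g_u'$ on the point mass. Given everything drawn earlier, each of $g_u,g_u'$ is standard Gaussian, and

$$\mathbb E\|\hat D_u+\sigma_ug_u-\sigma_ug_u'\|^2\le4\eta\rho_u.$$

The vectors $\xi_u:=\Delta_u+\sigma_ug_u-\sigma_ug_u'$ are therefore martingale differences. Each splits into five terms:

$$\xi_u=(\hat D_u+\sigma_ug_u-\sigma_ug_u')+(D_u-\hat D_u)+\bar r_{u'}+\bar r_{u''}-\bar r_u.$$

Orthogonality of martingale differences and Cauchy–Schwarz give

$$\mathbb E\Big\|\sum_u\xi_u\Big\|^2=\sum_u\mathbb E\|\xi_u\|^2\le5(4\eta W+\eta W+2H)=25\eta W+10H.$$

Given the root address, the $g_u$ are independent standard Gaussians, and so are the $g_u'$. Hence each of $Y=\sum_u\sigma_ug_u$ and $Y'=\sum_u\sigma_ug_u'$ has conditional law $N(0,\sigma^2I)$, where

$$\sigma^2\le\frac W{\ln B}\le\frac{\eta W}{\ln(2T)}.$$

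We do not need $Y$ and $Y'$ to be independent of each other.

**Step 4: Survival.** Apply Lemma 1 with $m=m_o$. Its unit vectors depend only on the root address. Since $F\tilde\beta-m_o=\sum_u\xi_u-Y+Y'$, Step 3 and (4) imply

$$\mathbb E\max_t\langle e_t,F\tilde\beta-m_o\rangle^2\le3\big(25\eta W+10H+8\eta W\big)=99\eta W+30H.$$

Combining this with (11) and (12), we obtain

$$\mathbb E\min_t\varphi_{\alpha_t}(\tilde\beta)\ge1+\varepsilon/2-130\eta W=1+\varepsilon/4.$$

Some $k$-sparse outcome attains at least this value. Since the $\alpha_t$ were arbitrary, the proposition follows. $\square$

### 3.5 The Complete Framework

*Proof of Theorem 2.* Under Assumption 1, run Algorithm 1 on every template from Claim 1. If some run returns SURVIVOR, then $\Phi_T>1$ by Proposition 4. Otherwise, Proposition 3 shows that no template is good, so $\Phi^*\le1+\varepsilon$ by Claim 1. This solves (6).

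For the running time, note that

$$\ln\Lambda=O(hR\ln B)=O\big((\kappa/\varepsilon)^4h^5\ln(2T)\big).$$

Assumption 1 gives $h=O(\lambda)$. It also shows that $k\ln(k\kappa/\varepsilon)$ is within the displayed bound. Claims 1 and 2 therefore give the stated time for (6).

It remains to search over levels. Single-coordinate solutions and the choice $\alpha=0$ show that

$$\|b\|_\infty^2/\kappa\le\Phi^*\le\Phi_T\le k\|b\|_\infty^2.$$

Solve (6) with tolerance $\varepsilon/3$ at the levels

$$\theta=(1+\varepsilon/3)^j\|b\|_\infty^2/\kappa,\qquad j=0,1,\dots,$$

until its first statement is returned. This happens no later than the first level with $\theta\ge\Phi_T$, and hence after $O(\ln(2k\kappa)/\varepsilon)$ calls. At that point,

$$\Phi^*\le(1+\varepsilon/3)\theta\le(1+\varepsilon/3)^2\Phi_T\le(1+\varepsilon)\Phi_T.$$

Return $\hat v=-\gamma(1+\varepsilon/3)\theta$. $\square$

Both theorems also apply to individual screening cuts.

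**Corollary 1.** *Let $S,N\subseteq[\![d]\!]$ be disjoint, with $|S|<k$. Suppose some $T$ relaxed supports satisfy $\max_t\ell_{\bar z^t}(z)\ge v$ for every $z\in Z^k$ with $z_S=1$ and $z_N=0$. Let $v_{\rm relax}(S,N)$ be the value of (2) under these fixings.*

1. *We have $v\le\big(1-225\kappa\ln(2T)/(k-|S|)\big)\,v_{\rm relax}(S,N)$.*
2. *Without knowing the supports, one can compute a valid lower bound of at least $(1+\varepsilon)v$ for this pattern in the time of Theorem 2. If $(1+\varepsilon)v>v_{\rm ub}$, this certifies the screening cut*

$$\sum_{i\in S}z_i+\sum_{i\in N}(1-z_i)\le|S|+|N|-1.$$

The proof is in Appendix A.4. Different supports may handle different vectors $z$ here, so the corollary also covers cuts obtained by chaining arbitrarily many screening deductions.

## 4 Necessity of the Parameters

Exact Cover by 3-Sets (X3C) asks whether $k$ triples from a given family cover a universe of $n=3k$ elements. It is NP-complete (Garey and Johnson, 1979).

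**Proposition 5.** *Computing $\hat v$ as in Theorem 2 decides X3C in each of the following settings:*

1. *$\kappa=4$, $T=n$ and $\varepsilon=1/(4k)$;*
2. *$\kappa=1+12k^2$, $T=n+1$ and $\varepsilon=1$.*

*Moreover, for $\kappa=4$ and some fixed $\varepsilon_0>0$, it is NP-hard to approximate $v^*$ within relative error $\varepsilon_0$. It is also NP-hard to find a solution within that error, even when $v_1=v^*$.*

The proof is in Appendix A.5. An exponent of $(\kappa/\varepsilon)^{o(1)}(\log T)^{O(1)}$ in Theorem 2 would thus solve X3C in time $2^{n^{o(1)}}$. The last two statements show that the parameter $T$ is essential, and that the theorem cannot also supply a near-optimal incumbent.

## 5 Conclusion & Future Directions

For fixed $\kappa$ and tolerance, the bound from the best $T$ supports, or from the best $T$-leaf branch-and-cut tree for the perspective relaxation, can be matched in almost polynomial time. When $\log T=o(k)$, the root relaxation already achieves this. For larger $T$, the DoR method does.

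Three questions remain open. The first is whether the factor $(\log\log T)^5$ can be removed from the exponent. The second is whether a similar theorem holds for semidefinite and rank-one relaxations. The third is whether diversification and refinement are useful in practice with much smaller tables.

## References

N. Alon, R. Yuster, and U. Zwick. Color-coding. *Journal of the ACM*, 42(4), 1995.

A. Atamtürk and A. Gómez. Safe screening rules for $\ell_0$-regression from perspective relaxations. *ICML*, 2020.

A. Atamtürk and A. Gómez. Rank-one convexification for sparse regression. *Journal of Machine Learning Research*, 26(35), 2025.

N. Bansal, D. Dadush, S. Garg, and S. Lovett. The Gram–Schmidt walk: A cure for the Banaszczyk blues. *Theory of Computing*, 15, 2019.

A. Basu, H. Jiang, P. Kerger, and M. Molinaro. Information complexity of mixed-integer convex optimization. arXiv:2308.11153, 2023.

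P. Beame and T. Pitassi. Simplified and improved resolution lower bounds. *FOCS*, 1996.

D. Bertsimas and B. Van Parys. Sparse high-dimensional regression: Exact scalable algorithms and phase transitions. *Annals of Statistics*, 48(1), 2020.

S. F. de Rezende. Automating tree-like resolution in time $n^{o(\log n)}$ is ETH-hard. *LAGOS*, 2021.

A. Ehrenfeucht and D. Haussler. Learning decision trees from random examples. *Information and Computation*, 82(3), 1989.

A. Frieze and R. Kannan. Quick approximation to matrices and applications. *Combinatorica*, 19(2), 1999.

M. R. Garey and D. S. Johnson. *Computers and Intractability*. Freeman, 1979.

N. Garg, G. Konjevod, and R. Ravi. A polylogarithmic approximation algorithm for the group Steiner tree problem. *Journal of Algorithms*, 37(1), 2000.

M. Gläser and M. E. Pfetsch. On computing small variable disjunction branch-and-bound trees. *Mathematical Programming*, 206, 2024.

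M. Göös, S. Koroth, I. Mertz, and T. Pitassi. Automating cutting planes is NP-hard. *STOC*, 2020.

D. Hou, T. P. D. Nguyen, K.-C. Toh, and G. Wang. Sparsity-cone SDP relaxations and applications to variable fixing for sparse quadratic programs. arXiv:2606.22894, 2026.

M. Naor, L. J. Schulman, and A. Srinivasan. Splitters and near-optimal derandomization. *FOCS*, 1995.

E. Petrank. The hardness of approximation: Gap location. *Computational Complexity*, 4, 1994.

M. Pilanci, M. J. Wainwright, and L. El Ghaoui. Sparse learning via Boolean relaxations. *Mathematical Programming*, 151, 2015.

M. Talagrand. Transportation cost for Gaussian and other product measures. *Geometric and Functional Analysis*, 6, 1996.

H. Tan and G. Wang. Fast presolving framework for sparsity constrained convex quadratic programming: Screening-based cut generation and selection. Preprint, 2026.

W. Xie and X. Deng. Scalable algorithms for the sparse ridge regression. *SIAM Journal on Optimization*, 30(4), 2020.

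S. Yi and Y. Li. Relax-and-sparsify approximation algorithms for sparse ridge regression. arXiv:2611.19738, 2026.

## A Proofs in Sections 1, 3 and 4

### A.1 Proof of Proposition 1

Tangent planes underestimate $\mathcal L$, so $v_T\le v^*$. Part 1 follows by applying (3) with $z$ equal to the indicator of $\operatorname{supp}\beta$.

For Part 2, discard any set on which the objective of (2) is identically infinite, since it contains no feasible pair. The objective is lower semicontinuous and coercive, so it has a minimizer $(\bar\beta^t,\bar z^t)$ on each remaining set.

Let $(\beta,z)$ be a feasible pair in set $t$. Move from the minimizer toward this pair, bound the perspective term by convexity, and let the step size tend to zero. This gives

$$\mathcal L_{\bar\beta^t}(\beta)+\gamma\|\beta\|^2\ge\mathcal L(\bar\beta^t)+\gamma\sum_i(\bar\beta_i^t)^2/\bar z_i^t.$$

Every $k$-sparse $\beta$ occurs in some feasible pair, which proves Part 2. Taking each set to be the whole domain gives $v_{\rm relax}\le v_T$. $\square$

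### A.2 Proof of Claim 1

Suppose $\Phi^*>1+\varepsilon$, and write $\|\beta\|_F^2:=\|\beta\|^2+\|F\beta\|^2$.

**Coefficients.** An optimal $\beta^*$ satisfies $\|\beta^*\|_F^2=\Phi^*$ and $\varphi(t\beta^*)=(2t-t^2)\Phi^*$. Choose $t\in(0,1)$ with $\varphi(t\beta^*)=1+\varepsilon$. Since $t^2\le2t-t^2$, we have $\|t\beta^*\|_F^2\le2$.

Put $\zeta=\varepsilon/(2k\sqrt\kappa)$. Round each nonzero coordinate to an adjacent multiple of $\zeta$, in the direction of the corresponding partial derivative of $\varphi$. The rounding error $\delta$ has $\|\delta\|_F\le k\zeta\sqrt\kappa=\varepsilon/2$, and its first-order contribution is nonnegative. The resulting $k$-sparse vector $\beta$ therefore satisfies

$$\varphi(\beta)\ge1+\varepsilon-\varepsilon^2/4\ge1+\tfrac34\varepsilon,\qquad\|\beta\|_F\le\sqrt2+\tfrac12<2.$$

**Placement.** Pad the support to exactly $k$ indices, and assign these to the leaves by a uniformly random bijection. If $u$ has $k_u$ leaves below it, then

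$$\mathbb E\|x_u\|^2=\frac{k_u}k\sum_j\|x_j\|^2+\frac{k_u(k_u-1)}{k(k-1)}\Big(\|F\beta\|^2-\sum_j\|x_j\|^2\Big).$$

Since $\sum_j\|x_j\|^2\le(\kappa-1)\|\beta\|^2$, this is at most $4\kappa k_u/k$. Also $\sum_uk_u\le kh$. Hence some bijection satisfies $\sum_u\|x_u\|^2\le4\kappa h$.

**Budgets.** Let $\rho_u$ be the least positive multiple of $1/k$ satisfying the last condition of (7). Each internal node occurs in at most two of these conditions. Thus $\sum_u\rho_u\le24\kappa h+1\le W$.

**Enumeration.** Naor et al. (1995) construct, in time $2^{O(k)}d\log d$, a family of maps $[\![d]\!]\to[\![k]\!]$ such that every $k$-subset is mapped bijectively by some member. Take the partitions defined by the surjective members, in all $k!$ orders. Combine them with all coefficients in $\zeta\mathbb Z\cap[-2,2]$ and all budgets that are positive multiples of $1/k$ with sum at most $W$. This list can be built in the stated time and contains a good template. $\square$

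### A.3 Proof of Claim 2

Expanding (9) gives

$$\begin{aligned}J=\|c_o\|^2&+\sum_{j=1}^k\Big[2b_{i_j}\omega_j-\omega_j^2-2\Big\langle c_o+31\sum_{u\text{ above }j}a(A_u),\ x_j\Big\rangle\Big]\\&+31\sum_u\Big[2\langle a(A_u),c_u\rangle+\|a(A_u)\|^2-\rho_u\chi_u\Big].\end{aligned}$$

An address determines the addresses of all its ancestors. Hence the term of leaf $j$ depends only on $i_j$ and the address of its parent. The term of $u$, and admissibility at $u$, depend only on $A_u$ and the labels or indices of its two children.

For each address, compute bottom-up the best total of the terms in its subtree. This requires trying at most $((2B)^R+d)^2$ choices for the two children, with at most $B$ collision checks each. Then add $\|c_o\|^2$ and maximize over the root label.

There are at most $P$ addresses and at most $R\Lambda$ such maximizations. All tables have size $(d\Lambda)^{O(1)}$, so the total time is as claimed. $\square$

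### A.4 Proof of Corollary 1

Let $U=[\![d]\!]\setminus(S\cup N)$ and set $\beta_N=0$. Define

$$v_0+\mathcal L'(\beta_U):=\min_{\beta_S}\big\{\mathcal L(\beta)+\gamma\|\beta_S\|^2\big\},\qquad\mathcal L'(0)=0.$$

Then $v_0\le0$. The Hessian $Q'$ of $\mathcal L'$ is a Schur complement with $0\preceq Q'\preceq Q_{UU}$. Up to the constant $v_0$, the restricted problem is thus an SCQP with sparsity $k-|S|$ and parameter at most $\kappa$. Denote its values by primes. If its linear term vanishes or its sparsity constraint is vacuous, it equals its relaxation and can be solved directly.

Applying the same minimization over $\beta_S$ to a tangent plane of $\mathcal L$ gives an affine minorant of $v_0+\mathcal L'$. Every affine minorant of a convex quadratic lies below a parallel tangent plane. The hypothesis therefore implies $v\le v_0+v_T'$.

Finally, $v_{\rm relax}(S,N)=v_0+v'_{\rm relax}$. Apply Theorems 1 and 2 to the reduced problem and use $v_0\le0$. $\square$

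### A.5 Proof of Proposition 5

We specify $F$ and $b$, and take $\gamma=1$. Let $\mathbf 1$ be the all-ones vector on the universe, and let $\mathbf 1_p$ be the indicator of an element $p$.

**Part 1.** Let $f_i$ be the indicator of triple $i$, and let $b_i=4$. An exact cover with unit coefficients has $\varphi=4k$.

If there is no exact cover, the triples in the support of any $k$-sparse $\beta$ miss some element $p$. For $\alpha=\mathbf 1-\mathbf 1_p$, we then have

$$\varphi_\alpha(\beta)=2\sum_i\beta_i-\|\beta\|^2+3k-1\le4k-1.$$

Thus $\Phi_n\le4k-1$, and $(1+\varepsilon)\Phi_n<4k$.

**Part 2.** Let $f_i$ be $2k$ times the indicator of triple $i$, with $b_i=0$. Add an index $0$ with $f_0=-2\cdot\mathbf 1$ and $b_0=1$, and use sparsity $k+1$. Given an exact cover, take $\beta_0=1/2$ and $\beta_i=1/(2k)$ on its triples. Then $F\beta=0$ and $\varphi(\beta)\ge1/2$.

Suppose there is no exact cover. If $\beta_0=0$, then $\alpha=0$ gives $\varphi_\alpha(\beta)\le0$. Otherwise, the selected triples miss some $p$, and $\alpha=-\frac25\mathbf 1_p$ gives

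$$\varphi_\alpha(\beta)\le\tfrac25\beta_0-\beta_0^2+\tfrac4{25}\le\tfrac15.$$

Hence $2\Phi_{n+1}<1/2$.

**Fixed parameters.** Petrank (1994) shows that, for some $c>0$, it is NP-hard to distinguish three-dimensional matching instances with a perfect matching from those whose matchings all have at most $(1-c)k$ triples. Use the construction of Part 1.

The choice $\alpha=\mathbf 1$ gives $\Phi_1\le4k$ and

$$\varphi(\beta)\le4k-\|F\beta-\mathbf 1\|^2.$$

If the triples in the support of $\beta$ miss $j$ elements, then $\varphi(\beta)\le4k-j$. Deleting each triple that meets an earlier one leaves a matching of size at least $k-j$.

The two cases therefore have $\Phi^*=\Phi_1=4k$ and $\Phi^*\le(4-c)k$, respectively. Both remaining statements follow. $\square$
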